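\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ave}{\mathop{\rm Ave}}

\begin{document}

\title{Root-$n$ estimation for non-sparse ``large $p$ and small $n$'' models: a necessary and sufficient spectral condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a few predictors are selected from a large non-sparse linear model, the omitted ones bias the working model. Lin, Zhu and Gai (2010) recovered root-$n$ asymptotic normality by adjusting for constructed variables. Their construction needs the selected predictors to depend on the omitted ones through a few identified coordinates. We remove this requirement. The regressions of the response and of the selected predictors on the omitted ones may both be dense, the covariance matrix is unknown, and the dimension is arbitrary. Let $\lambda_j$ be the eigenvalues of the omitted design and $\rho$ the product of the Euclidean norms of the two nuisance coefficients. Adjusting for inner products with $o(n)$ held-out observations gives a root-$n$ asymptotically normal estimator as soon as $\sum_j\min(\rho^2\lambda_j^2,1/n)\to0$. Apart from this, only moment and nondegeneracy conditions are used. When the two norms have a common bound, the estimator is efficient. Moreover, for every sequence of eigenvalue bounds, the condition is then necessary for efficient estimation, unless the bias is negligible without any adjustment. For fixed bounds there is a dichotomy: efficient estimation is possible if they are square summable, and otherwise no estimator is consistent uniformly in the dimension.

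\

{\it Keywords.} Bias correction, Dantzig selector, efficiency, Hilbert--Schmidt norm, minimax lower bound, non-sparse regression.
\end{abstract}

\noindent{\large\bf 1. Introduction}

Inference on a regression coefficient usually starts from a root-$n$ consistent and asymptotically normal estimator. When the number $p$ of predictors exceeds the sample size $n$, one fits a working model that keeps a few predictors $Z$ and drops the others, $U$. If the full model is not sparse, the dropped part is in general correlated with $Z$ and the fit is biased. Lin, Zhu and Gai (2010) proposed to repair the working model chosen by the Dantzig selector (Cand\`es and Tao 2007) by adding constructed variables. Their main theorem is the asymptotic normality of the resulting estimator. As Section~2 explains, the construction requires the regression of $Z$ on $U$ to involve only a few identified coordinates.

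Much has been learned since. Debiasing methods (Zhang and Zhang 2014) treat sparse coefficients. Zhu and Bradic (2018) and Bradic, Fan and Zhu (2022) allow dense coefficients if the regression of $Z$ on $U$ is sparse. When both regressions are dense and the covariance is unknown, root-$n$ inference is available for $p<n$ (Cattaneo, Jansson and Newey 2018), and for $p\log^2n=o(n)$ in misspecified models (Chang and Kuchibhotla 2026). For well-conditioned designs with $p>n$, see Kong and Valiant (2018), Verzelen and Gassiat (2018) and Chen, Liu and Mukherjee (2024). Lu (2026) found the minimax rate for such designs when $p/n$ stays in a compact subset of $(1,\infty)$, and it is slower than root-$n$.

Root-$n$ inference in a fully dense model with $p>n$ must therefore draw on the shape of the spectrum. Existing results of this kind assume a factor structure (Fan and Liao 2022), or nuisance estimates whose errors have product $o(n^{-1/2})$ (Chernozhukov {\it et al.} 2018), or a Donsker class (Hirshberg and Wager 2021). For a Euclidean ball of coefficients the last assumption means a finite trace. Armstrong, Koles\'ar and Kwon (2020) give near-optimal procedures under norm bounds, conditionally on the design. To our knowledge, no necessary and sufficient condition is known for random designs of unrestricted dimension.

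This paper provides one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E(UU')$, and let $\rho$ be the product of the norms of the coefficients of $U$ in the equations for $Y$ and for $Z$. We construct a root-$n$ asymptotically normal estimator under the condition
$$\tau_n=\sum_j\min\Big(\rho^2\lambda_j^2,\frac1n\Big)\longrightarrow0.\eqno(1.1)$$
No sparsity, ellipticity, homoscedasticity, eigenvalue gap or bound on $p$ is needed, and the trace may diverge arbitrarily fast. We then prove a converse for every sequence of eigenvalue bounds, when the two norms have a common bound. Except in a trivial case, efficient estimation is possible only if $\tau_n\to0$, and root-$n$ consistency only if $\tau_n$ is bounded. Beyond the threshold, the rate of our estimator is optimal up to logarithms for polynomially decaying spectra.

Several ingredients come from earlier work. Our adjustment variables are Nystr\"om features (Williams and Seeger 2001), and they are related to the diversified projections of Fan and Liao (2022). Lemma~3.1 is a version of the bound of Hinrichs {\it et al.} (2021) for random sections of ellipsoids. Those authors found the square-summability dichotomy for noiseless recovery from Gaussian measurements; related tail sums occur in Halko, Martinsson and Tropp (2011) and Tsigler and Bartlett (2023). We prove the lemma by the small-ball method of Mendelson (2015). The unbiased estimation of a Neumann series follows Robins {\it et al.} (2008), Liu {\it et al.} (2017) and Kong and Valiant (2018). The lower bounds use the second moment method for hidden spikes (see Perry {\it et al.} 2018). The idea of hiding a functional from all statistics of low degree, used for Theorem~3.4, appears in Kong and Valiant (2018) and Verzelen and Gassiat (2018).

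Section~2 reviews the post-Dantzig adjustment. Section~3 introduces the new adjusted model and gives the limit theorem and its converse. Section~4 shows that ordinary least squares suffices under a linearity condition, and Section~5 contains examples. All proofs are in the Appendix.

\

\noindent{\large\bf 2. A brief review of the post-Dantzig adjustment}

We observe $n$ independent copies of $(Y,Z,U)$, where $Z\in R^q$ holds the selected predictors of interest and $U\in R^l$, $l=p-q$, holds the rest. The number $q$ is fixed. The dimension $l$ and the distribution may depend on $n$ in any way. Write
$$Y=\theta'Z+\gamma'U+\varepsilon,\qquad Z=\Pi'U+v,\eqno(2.1)$$
where $E(Z\varepsilon)=0$, $E(U\varepsilon)=0$ and $E(Uv')=0$. These are only linear projections, so (2.1) includes the model with $E(\varepsilon|Z,U)=0$. Put $\Sigma=E(UU')$ and $S=E(vv')$. The target is $\theta$.

Lin, Zhu and Gai (2010) fit a partially linear model $Y=\theta'Z+g(V)+\xi$ by kernel smoothing. The vector $V$ consists of a multiple of $\alpha'U$, where $\alpha$ is a pilot value of $\gamma$, and of $d$ linear combinations of $Z^\star=(Z',U^{(1)},\ldots,U^{(d)})'$, with $d$ small. Under a conditional mean restriction, their (3.3), they obtain the limit law $N(0,\sigma_V^2\{E\,Cov(Z|V)\}^{-1})$, where $\sigma_V^2=Var(\xi)$.

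Their explicit solution of that restriction assumes linear conditional means and that $Cov(U,Z^\star)$ has rank $d$. For centered variables,
$$Cov(U,Z^\star)=\Sigma\,(\Pi,e_1,\ldots,e_d),$$
where the $e_j$ are coordinate vectors. If $\Sigma$ is nonsingular, the rank condition thus says that all rows of $\Pi$ after the first $d$ are zero. So $\gamma$ may be dense, but $\Pi$ is sparse with a known support.

We allow such information to be used, but do not require it. Let ${\cal V}\subset R^l$ be a given subspace of dimension $d\ge0$, and from now on let $V$ collect the variables $b'U$ for $b$ in a basis of ${\cal V}$. For instance, ${\cal V}$ may be $\{0\}$, or it may be spanned by $\alpha$ and the coordinate vectors of further selected variables. With $\Pi_1,\ldots,\Pi_q$ the columns of $\Pi$, define the Euclidean distances
$$R_\gamma={\rm dist}(\gamma,{\cal V}),\qquad R_\Pi=\Big\{\sum_{k=1}^q{\rm dist}^2(\Pi_k,{\cal V})\Big\}^{1/2},\qquad\rho=R_\gamma R_\Pi .\eqno(2.2)$$
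The rank condition corresponds to $R_\Pi=0$, and then $\tau_n=0$.

As in Lin, Zhu and Gai (2010), the selected set is treated as nonrandom, and so is ${\cal V}$. Our results hold along every sequence of distributions satisfying their conditions. Hence they also apply conditionally when the selection is made on an independent sample. Selection on the estimation sample is not considered.

\

\noindent{\large\bf 3. Estimation by inner-product adjustment}

\noindent{\bf 3.1 The adjusted model.} We use the following conditions, with a known constant $\kappa\ge10$.
\begin{itemize}
\item[(C1)] $EL^4\le\kappa(EL^2)^2$ for every linear combination $L$ of the components of $(Y,Z,U)$.
\item[(C2)] $EY^2+E\|Z\|^2\le\kappa$ and $S\ge\kappa^{-1}I$.
\item[(C3)] $E|L|^5\le\kappa(EL^2)^{5/2}$ for every such $L$, and $Var(Y|Z,U)\ge\kappa^{-1}$ almost surely.
\end{itemize}
Condition (C3) is needed only for the central limit theorem and for variance estimation. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and $q$.

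Hold out the first $m$ observations and define
$$W=(V',\,U'U_1,\ldots,U'U_m)'.\eqno(3.1)$$
Let $E_*$ denote expectation over a new observation, with the data held fixed. Let $\dot Y,\dot Z,r$ and $s$ be the residuals of $Y,Z,\gamma'U$ and $\Pi'U$ after linear projection on $W$ under $E_*$. The adjusted model is
$$\dot Y=\theta_W'\dot Z+\xi,\qquad\theta_W=\{E_*(\dot Z\dot Z')\}^{-1}E_*(\dot Z\dot Y).$$
Since $\dot Z=v+s$ and $\dot Y=\theta'\dot Z+r+\varepsilon$, its bias is
$$\theta_W-\theta=\{S+E_*(ss')\}^{-1}E_*(sr).\eqno(3.2)$$
Put $c_0=(64\kappa)^{-2}$ and
$$\Delta_m=\min\Big\{\lambda_1,\ \Big(\frac1m\sum_{j>c_0m}\lambda_j^2\Big)^{1/2}\Big\}.$$

{\bf Lemma 3.1} {\it Under (C1) and (C2), with probability at least $1-e^{-cm}$,
$$E_*r^2\le64\kappa R_\gamma^2\Delta_m,\qquad E_*\|s\|^2\le64\kappa R_\Pi^2\Delta_m,\qquad\|\theta_W-\theta\|\le64\kappa^2\rho\Delta_m .$$}

\noindent{\bf 3.2 Asymptotic normality of the estimator.} It remains to estimate $\theta_W$. The adjusted model need not have a linear conditional mean, and $m$ may be almost as large as $n$, so least squares can be biased. We estimate a series expansion term by term instead.

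Let $I_2$ index the next $m_2=\lceil\sqrt{mn}\,\rceil$ observations and $I_3$ the remaining $N=n-m-m_2$. The block $I_2$ is used to standardize $W$ roughly. For a vector $a$, let $Q(a)$ be the least $t\ge0$ such that $|a'W_i|>t$ for at most $m_2/(4\kappa)$ indices $i\in I_2$. Let $\hat\Omega$ be the symmetric matrix of least Frobenius norm such that
$$Q^2(a)/(8\kappa)\le a'\hat\Omega a\le4Q^2(a)\quad\mbox{for all }a.\eqno(3.3)$$
Choose $B$ with ${\rm rank}(\hat\Omega)$ rows and $B\hat\Omega B'=(32\kappa)^{-1}I$, and put $\tilde W=BW$.

Write $T=(Z',Y)'$ and $J=\lceil\log^2n\rceil$. Let $\Ave$ denote the average over all tuples of distinct indices in $I_3$. Define
$$\hat\Gamma=\Ave T_iT_i'-\sum_{j=0}^J\Ave T_{i_0}\tilde W_{i_0}'\Big\{\prod_{k=1}^j(I-\tilde W_{i_k}\tilde W_{i_k}')\Big\}\tilde W_{i_{j+1}}T_{i_{j+1}}',\eqno(3.4)$$
and, in block notation,
$$\hat\theta=\hat\Gamma_{ZZ}^{-1}\hat\Gamma_{ZY}.\eqno(3.5)$$
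Set $\hat\theta=0$ if any step is undefined. For variance estimation, regress $T$ on $W$ by least squares in $I_2$, and let $(\hat Z_i,\hat Y_i)$ be the prediction errors in $I_3$. Put
$$\hat\Psi=\hat\Gamma_{ZZ}^{-1}\Big\{\frac1N\sum_{i\in I_3}(\hat Y_i-\hat\theta'\hat Z_i)^2\hat Z_i\hat Z_i'\Big\}\hat\Gamma_{ZZ}^{-1}.$$

{\bf Theorem 3.1} {\it There is $c_1=c_1(\kappa,q)>0$ such that the following holds, with no restriction on $p$. Assume (C1), (C2) and $\max(d,\sqrt n)\le m\le c_1n$.

(i) We have $\hat\theta-\theta=O_p(n^{-1/2}+\rho\Delta_m)$.

(ii) If $m=o(n)$, $\sqrt n\rho\Delta_m\to0$ and (C3) holds, then $\hat\Psi=O_p(1)$ and
$$\sqrt n\,\hat\Psi^{-1/2}(\hat\theta-\theta)\stackrel{D}{\longrightarrow}N(0,I_q).$$

(iii) If $m=o(n)$, $\sqrt n\rho\Delta_m\to0$ and $(R_\gamma^2+R_\Pi^2)\Delta_m\to0$, then
$$\sqrt n(\hat\theta-\theta)=S^{-1}\frac1{\sqrt n}\sum_{i=1}^nv_i\varepsilon_i+o_p(1).\eqno(3.6)$$

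(iv) The condition $\sqrt n\rho\Delta_m\to0$ holds whenever $n\tau_n/m\to0$. In particular, under (1.1) and $d=o(n)$ it holds for an admissible $m=o(n)$.}

{\bf Remark 3.1} Under the rank condition of Section~2 we may take $\rho=0$. Then (ii) holds whatever $\gamma$ and $\Sigma$ are, subject to (C1)--(C3). It needs no linear conditional means and no bandwidth, and $d$ may be any $o(n)$. For centered normal data the variance in this case is $(E\varepsilon^2+E_*r^2)S^{-1}$. This is at most the variance $\sigma_V^2S^{-1}$ of Lin, Zhu and Gai (2010), because $W$ contains $V$. The main content of the theorem is the case $\rho>0$, where neither regression is sparse. The right side of (3.6) is the expansion that least squares in the full model has when $p$ is fixed.

\noindent{\bf 3.3 Necessity of the spectral condition.} Let $q=1$ and ${\cal V}=\{0\}$. Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be any sequence, which may depend on $n$. Let ${\cal P}_n(\mu)$ be the class of distributions, of any finite dimension, that satisfy (C1)--(C3) and
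$$\|\gamma\|\le1,\qquad\|\Pi\|\le1,\qquad\lambda_j\le\mu_j\ \mbox{ for all }j.$$
A common norm bound $R$ is reduced to this case by rescaling $U$, which multiplies the eigenvalues by $R^2$. Let ${\cal G}_n(\mu)$ be the subclass of centered normal distributions.

An estimator $\bar\theta$ is called {\it efficient} over a class if, along every sequence of distributions from it,
$$\sqrt n(\bar\theta-\theta)/\omega\stackrel{D}{\longrightarrow}N(0,1),\qquad\omega^2=E(v^2\varepsilon^2)/S^2 .$$
Consistency and root-$n$ consistency over a class are defined in the same uniform sense. Estimators may depend on $\mu$. Put
$$\tau_n(\mu)=\sum_j\min(\mu_j^2,1/n),\qquad\tau_n^*=\min\{\tau_n(\mu),\,n\mu_1^2\}.$$
The second entry accounts for a trivial case. If $n\mu_1^2\to0$, then omitting $U$ altogether causes a bias of only $o(n^{-1/2})$.

{\bf Theorem 3.2} {\it (i) The following are equivalent: $\tau_n^*\to0$; an efficient estimator over ${\cal P}_n(\mu)$ exists; an efficient estimator over ${\cal G}_n(\mu)$ exists.

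(ii) If $\tau_n^*$ is unbounded, no estimator is root-$n$ consistent over ${\cal G}_n(\mu)$. If $\min\{\sum_{j>c_2n}\mu_j^2,\,n\mu_1^2\}$ is bounded, where $c_2=c_0c_1/2$, then some estimator is root-$n$ consistent over ${\cal P}_n(\mu)$.}

{\bf Remark 3.2} The sequence $\tau_n(\mu)$ is bounded exactly when $\sum_{j>Cn}\mu_j^2$ is bounded for some $C$. So the two conditions in (ii) differ only in the constant multiplying $n$. We do not determine that constant. It matters when the spectrum drops abruptly at an index of order $n$, as in Lu (2026). Part (i) has no such gap.

{\bf Corollary 3.3} {\it Let $\mu$ be independent of $n$. If $\sum_j\mu_j^2<\infty$, there is an efficient estimator over ${\cal P}_n(\mu)$. If $\sum_j\mu_j^2=\infty$, no estimator is consistent over ${\cal G}_n(\mu)$.}

Past the threshold, Theorem 3.1(i) with $m=\lfloor c_1n\rfloor$ gives the rate
$$n^{-1/2}+\min\Big\{1,\ \mu_1,\ \Big(\frac1n\sum_{j>c_2n}\mu_j^2\Big)^{1/2}\Big\},\eqno(3.7)$$
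where the entry 1 is attained by a constant estimator. The next result is a corresponding lower bound.

{\bf Theorem 3.4} {\it Let $K=\lceil\log n\rceil$ and $M=\lceil\sqrt n\,\rceil$, and let $k=k_n\ge16nK^6$ be integers with $\mu_k>0$. No estimator has error $o_p(t_n)$ uniformly over ${\cal G}_n(\mu)$, where
$$t_n=K^{-4}\min\{1,\ \mu_{KM},\ \mu_k(k/n)^{1/2}\}.$$}

If only $l$ of the $\mu_j$ are nonzero, then $\max_{k\ge k_0}k\mu_k^2\ge\sum_{j\ge k_0}\mu_j^2/(1+\log l)$. So the last entry of $t_n$ corresponds to the tail sum in (3.7). For $\mu_j=A_nj^{-a}$ with $a>1/2$, the two bounds and the parametric lower bound give the minimax rate $n^{-1/2}+\min(1,A_nn^{-a})$, up to a power of $\log n$.

\

\noindent{\large\bf 4. Calculation by least squares}

Steps (3.3) and (3.4) are designed for generality, and we do not claim that they are fast to compute. They can be skipped if the conditional means are linear, as they are in the model of Lin, Zhu and Gai (2010) with a centered elliptical design. Let $\check\theta$ be the coefficient of $Z$ in the least squares regression of $Y$ on $(Z,W)$, using observations $m+1,\ldots,n$. Its calculation takes $O(nmp+nm^2)$ operations and does not involve $\kappa$.

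{\bf Theorem 4.1} {\it Assume (C1), (C2), $E(\varepsilon|Z,U)=0$, $E(\varepsilon^2|Z,U)\le\kappa$ and $E(v|U)=0$. If $\max(d,\sqrt n)\le m=o(n)$ and $\sqrt n(R_\gamma^2+R_\Pi^2)\Delta_m\to0$, then $\check\theta$ has the expansion (3.6).}

With the value of $m$ used in the proof of Theorem 3.2, this one regression is efficient over ${\cal G}_n(\mu)$ whenever any estimator is.

\

\noindent{\large\bf 5. Examples}

We assume (C1)--(C3) throughout this section.

{\bf Example 1.} Let $\mu_j=j^{-a}$. By Corollary 3.3, efficient estimation is possible exactly when $a>1/2$. A bounded trace requires $a>1$. Thus for $1/2<a\le1$ the coefficient is estimated efficiently in every dimension, although $E\|U\|^2$ may tend to infinity arbitrarily fast.

{\bf Example 2.} Let $\lambda_{k+1}\le C$ for some $k=o(n)$, as in a model with $k$ factors of arbitrary strengths. Then $\tau_n\le k/n+C^2\rho^2p$, so $\rho=o(p^{-1/2})$ is enough. If $\gamma$ and the columns of $\Pi$ lie in the span of eigenvectors with eigenvalues at least $\lambda$, then $\rho=O(1/\lambda)$. It then suffices that $\lambda/\sqrt p\to\infty$, however large $p/n$ is. If only $\Pi$ is so restricted, with $\lambda$ of order $p$, Theorem 3.1(i) gives root-$n$ consistency for every $\gamma$ of bounded norm.

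{\bf Example 3.} Let $\mu_1=\cdots=\mu_n$. Then $\tau_n^*\ge\min(1,n\mu_1^2)$, so efficiency is possible only when no adjustment is needed. For flat spectra, some further assumption, such as the rank condition of Section~2, is therefore unavoidable.

\

\noindent{\large\bf Appendix}

We use three standard facts about $m$ independent, identically distributed observations.
\begin{itemize}
\item[(F1)] If $\phi$ is 1-Lipschitz, $\phi(0)=0$ and the $\epsilon_i$ are independent random signs, then for any set $H$,
$$E\sup_{h\in H}\Big|\frac1m\sum_i\phi(h'U_i)-E\phi(h'U)\Big|\le4E\sup_{h\in H}\Big|\frac1m\sum_i\epsilon_ih'U_i\Big|$$
(Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12).
\item[(F2)] Over a class of sets of VC dimension $k$, the expected maximal difference between frequency and probability is at most $C(k/m)^{1/2}$ (Vershynin 2018, Theorem 8.3.23).
\item[(F3)] For functions with values in $[0,1]$, such a maximal difference exceeds its mean by $x$ with probability at most $e^{-2mx^2}$. This is the bounded differences inequality.
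\end{itemize}
Also, (C1) and the Paley--Zygmund inequality give
$$P(|L|>1/2)\ge9/(16\kappa)\quad\mbox{when }EL^2=1.\eqno({\rm A}.1)$$

\

{\it Proof of Lemma 3.1} \ Since $U$ lies in the range of $\Sigma$, we may work in that space and suppose $\Sigma$ nonsingular. Put $\Lambda=64\kappa(m^{-1}\sum_{j>c_0m}\lambda_j^2)^{1/2}$. Then $\sum_j\lambda_j^2/(\lambda_j^2+\Lambda^2)\le2c_0m$, also when $\Lambda=0$. Let
$$H=\{h:\ h'\Sigma h=1,\ \Lambda^2h'\Sigma^{-1}h\le1\}.$$
On $H$ we have $h'(\Sigma+\Lambda^2\Sigma^{-1})h\le2$. By the Cauchy--Schwarz inequality,
$$E\sup_{h\in H}\Big|\frac1m\sum_{i\le m}\epsilon_ih'U_i\Big|\le\Big(\frac2m\sum_j\frac{\lambda_j^2}{\lambda_j^2+\Lambda^2}\Big)^{1/2}\le\frac1{32\kappa}.$$
Take $\phi(x)=\min(|x|,1)$. By (A.1), $E\phi(h'U)\ge1/(4\kappa)$ on $H$. By (F1) and (F3), with probability at least $1-e^{-cm}$ we have $\sum_{i\le m}\phi(h'U_i)>0$ for all $h\in H$. On this event, by homogeneity,
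$$h'U_1=\cdots=h'U_m=0\quad\Longrightarrow\quad h'\Sigma h\le\Lambda^2h'\Sigma^{-1}h.\eqno({\rm A}.2)$$

For any $b$, let $g'U$ be the residual of $b'U$ after projection on $W$. Put $h=\Sigma g$ and $\nu^2=g'\Sigma g=h'\Sigma^{-1}h$. Orthogonality gives $\nu^2=b'h$, and also $h'U_i=E_*\{(g'U)(U'U_i)\}=0$ for $i\le m$. By (A.2),
$$\|h\|^2\le(h'\Sigma h)^{1/2}(h'\Sigma^{-1}h)^{1/2}\le\Lambda\nu^2 .$$
Hence $\nu^2\le\|b\|\Lambda^{1/2}\nu$, that is, $\nu^2\le\Lambda\|b\|^2$. Clearly $\nu^2\le\lambda_1\|b\|^2$ as well. The residual is unchanged if an element of ${\cal V}$ is subtracted from $b$. This proves the first two bounds, and the third follows from (3.2) and (C2). \hfill$\Box$

\

The next lemma controls the terms of (3.4). The important point is that no factor $h!$ appears.

{\bf Lemma A.1} {\it Let $G_1,\ldots,G_N$ be independent copies of a vector $G$ of dimension at most $D$, with $E(a'G)^4\le\kappa_0$ for all unit vectors $a$. Put $A_i=G_iG_i'-E(GG')$. Let $a,b$ be vectors and $B_1,\ldots,B_{h-1}$ matrices, all of Euclidean or operator norm at most 1. If $h\le\min(D^{1/32},N/2)$, then}
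$$E\big(\Ave a'A_{i_1}B_1A_{i_2}\cdots B_{h-1}A_{i_h}b\big)^2\le D^{-1}(24\kappa_0D/N)^h.$$

{\it Proof} \ Call the summand $f(i_1,\ldots,i_h)$. Summands with different index sets are orthogonal. So the left side is at most
$$(2/N)^h\sum_\sigma|E\{f(1,\ldots,h)f(\sigma_1,\ldots,\sigma_h)\}|,$$
where $\sigma$ runs over the permutations of $1,\ldots,h$. We have $E(A_i\otimes A_i)=E(GG'\otimes GG')-E(GG')\otimes E(GG')$. Thus each expectation is a signed sum of $2^h$ terms
$$E\big\{(a'G_1)(G_1'B_1G_2)\cdots(G_h'b)\,(a'G^*_{\sigma_1})(G^{*\prime}_{\sigma_1}B_1G^*_{\sigma_2})\cdots(G^{*\prime}_{\sigma_h}b)\big\},\eqno({\rm A}.3)$$
in which each $G_i^*$ is either $G_i$ or an independent copy.

Regard the independent pairs $(G_i,G_i^*)$ as vertices and the $2h-2$ bilinear factors as edges. The edges form two paths, and each vertex occurs in exactly four factors. Since $E\|G\|^4\le\kappa_0D^2$, H\"older's inequality gives the following rule. Consider a product of four factors at one vertex, each of the form $|y'G|$ or $\|G\|$, with or without a star. Its expectation is at most $\kappa_0$, multiplied by $\|y\|$ for each factor of the first kind and by $D^{1/2}$ for each factor of the second kind. If vertices are integrated one at a time, an edge becomes a norm at its first endpoint and costs $D^{1/2}$ at its second.

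Some edges avoid this cost. Let $g(\sigma)$ be the number of $i$ with $|\sigma_{i+1}-\sigma_i|\ne1$. The corresponding edges of the second path have no parallel edge. Among them we can choose at least $g(\sigma)/16$ that are disjoint and are not joined to each other by any edge. Indeed, the endpoints of an edge and their neighbors make up at most eight vertices, so each greedy choice excludes at most 16 edges of the second path.

Condition on all vertices outside the chosen edges. The expectation then factorizes over the chosen edges. One such edge $\{i,j\}$ contributes $E(F_iG_i^*)'B\,E(F_jG_j^*)$. Here $\|B\|\le1$, and $F_i$ is a product of three linear forms at vertex $i$ with fixed coefficient vectors $y_1,y_2,y_3$. By H\"older's inequality, $\|E(F_iG_i^*)\|\le\kappa_0\|y_1\|\|y_2\|\|y_3\|$. So the chosen edges cost no power of $D$. Now take absolute values and integrate the other vertices by the rule above. This bounds (A.3) in absolute value by $\kappa_0^hD^{h-1-g(\sigma)/32}$.

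Finally, choosing $\sigma_1,\sigma_2,\ldots$ in turn gives
$$\sum_\sigma D^{-g(\sigma)/32}\le h(2+hD^{-1/32})^{h-1}\le6^h .$$
Multiplying the bounds proves the lemma. \hfill$\Box$

\

{\it Proof of Theorem 3.1} \ Condition on the first block and put $\Omega=E_*(WW')$. The sets $\{w:|a'w|>t\}$ are unions of two half-spaces in dimension at most $2m$, so their VC dimension is at most $Cm$. Let $c_1$ be small. By (F2) and (F3), with probability tending to one their frequencies in $I_2$ are all within $1/(8\kappa)$ of their probabilities. We work on this event and on that of Lemma 3.1.

By (A.1) and Markov's inequality, $a'\Omega a/4\le Q^2(a)\le8\kappa\,a'\Omega a$ for all $a$. So $\Omega$ satisfies (3.3), $\hat\Omega$ exists, and $(32\kappa)^{-1}\hat\Omega\le\Omega\le32\kappa\hat\Omega$. Consequently $\tilde W$ spans the same space as $W$, and $\tilde\Omega=E_*(\tilde W\tilde W')$ satisfies
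$$\|\tilde\Omega\|\le1,\qquad\|I-\tilde\Omega\|\le\varrho:=1-(32\kappa)^{-2}.$$

Now condition on $I_2$ as well. Put $G=(T',\tilde W')'$, $A_i=G_iG_i'-E_*(GG')$ and $D=2m+q+1$. By (C1) and (C2), Lemma A.1 applies with $\kappa_0=\kappa(\kappa+1)^2$. Since $D\ge\sqrt n$, it applies to all $h\le J+2$ when $n$ is large.

Write each of the $j+2$ random factors in the $j$th term of (3.4) as its mean plus a signed block of $A_i$, and expand. The means of the two end factors have norm at most $\kappa^{1/2}$, and the other means have norm at most $\varrho$. There are $\binom{j+2}h$ terms with $h$ centered factors. Each entry of such a term is a statistic as in Lemma A.1, multiplied by at most $\kappa\varrho^{j-h}$. Note that $\sum_{j}\binom{j+2}h\varrho^{j+2-h}\le(1-\varrho)^{-h-1}$. Hence the terms with $h\ge2$ have total $L_2$ norm at most
$$CD^{-1/2}\sum_{h\ge2}(1-\varrho)^{-h}(24\kappa_0D/N)^{h/2}\le C\sqrt m/n,$$
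provided $c_1$ is small enough.

Put $\dot T=(\dot Z',\dot Y)'$ and
$$\Gamma=E_*(\dot T\dot T')=E(TT')-\sum_{j\ge0}E_*(T\tilde W')(I-\tilde\Omega)^jE_*(\tilde WT').$$
Regard $\Gamma$ as a function of $E_*(GG')$. The terms of (3.4) with $h=0$ and $h=1$ are the value of this series truncated at $J$ and its derivative in the direction $N^{-1}\sum_{I_3}A_i$. Removing the truncation changes them by $O_p(DJ\varrho^J)=o_p(1/n)$. The full series is a Schur complement. Its derivative in the direction $A_i$ is $RA_iR'=\dot T_i\dot T_i'-\Gamma$, where $R=(I,-E_*(T\tilde W')\tilde\Omega^{-1})$. Therefore
$$\hat\Gamma=\frac1N\sum_{i\in I_3}\dot T_i\dot T_i'+O_p(\sqrt m/n).$$
Now $\Gamma_{ZZ}\ge S\ge\kappa^{-1}I$, both $\theta_W$ and $E_*\|\dot T\|^4$ are bounded, and $E_*(\dot Z\xi)=0$. It follows that
$$\hat\theta-\theta_W=\Gamma_{ZZ}^{-1}\frac1N\sum_{i\in I_3}\dot Z_i\xi_i+O_p(\sqrt m/n).\eqno({\rm A}.4)$$
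Together with Lemma 3.1 this proves (i).

In (ii) and (iii) we have $N/n\to1$, and both $\theta_W-\theta$ and the remainder in (A.4) are $o_p(n^{-1/2})$. Under (C3), $E_*\|\dot Z\xi\|^{5/2}\le C$ and $E_*(\xi^2\dot Z\dot Z')\ge\kappa^{-2}I$. So Lyapunov's theorem applies conditionally to (A.4).

To finish (ii), we check the variance estimator. Given the first block, let $w$ be an orthonormal basis of the span of $W$ under $E_*$. The frequency bound and (A.1) give $m_2^{-1}\sum_{I_2}w_iw_i'\ge cI$. By (C1), the centered average $m_2^{-1}\sum_{I_2}w_i\dot T_i'$ has mean squared norm at most $Cm/m_2\to0$. Thus $\hat T=(\hat Z',\hat Y)'$ satisfies $E_*\|\hat T-\dot T\|^2=o_p(1)$, and by (C1) the same holds for the fourth moment. By H\"older's inequality, the middle factor of $\hat\Psi$ is $N^{-1}\sum_{I_3}\xi_i^2\dot Z_i\dot Z_i'+o_p(1)$. The summands have bounded moments of order $5/4$, so this equals $E_*(\xi^2\dot Z\dot Z')+o_p(1)$. This proves (ii).

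In (iii), Lemma 3.1 shows that $\dot Z-v=s$ and $\xi-\varepsilon=r-(\theta_W-\theta)'\dot Z$ tend to zero in $L_2$, hence in $L_4$. So $\dot Z\xi-v\varepsilon$ has mean zero and vanishing variance, and $\Gamma_{ZZ}-S\to0$. The $o(n)$ held-out observations contribute $o_p(1)$ to the right side of (3.6). Thus (A.4) gives (3.6).

For (iv), at most $n\tau_n$ indices satisfy $\rho^2\lambda_j^2\ge1/n$. Once $n\tau_n\le c_0m$, we get $\rho^2\sum_{j>c_0m}\lambda_j^2\le\tau_n$, and so
$$n\rho^2\Delta_m^2\le n\tau_n/m.\eqno({\rm A}.5)$$
Under (1.1) one may take $m=\lceil\max(d,\sqrt n,n\sqrt{\tau_n})\rceil$. \hfill$\Box$

\

{\it Proof of Theorem 3.2} \ Suppose $\tau_n^*\to0$ and take $m=\lceil\max(\sqrt n,n\sqrt{\tau_n^*})\rceil$. The argument for (A.5), applied to $\mu$, and the bound $\Delta_m\le\mu_1$ give $n\Delta_m^2\le\sqrt{\tau_n^*}$ for large $n$. Efficiency over ${\cal P}_n(\mu)$ follows from (3.6) and Lyapunov's theorem. The positive part of (ii) is Theorem 3.1(i) with $m=\lfloor c_1n\rfloor$.

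For the negative statements, pass to a subsequence on which $\tau_n^*$ is bounded away from zero. Constants may now depend on that bound. Put $b_j=\min(\mu_{j+1},n^{-1/2})/4$. For large $n$, choose a finite $l$ with $b_l>0$ and
$$F^2:=\sum_{j\le l}b_j^2\ge\min\{\tau_n(\mu),n^2\}/32 .$$
Then $F$ is bounded away from zero. For a small constant $c_3\le1/4$, put
$$\delta=c_3\min\{1,\mu_1,(F/n)^{1/2}\}\ge c\min\{1,\ \mu_1,\ \tau_n(\mu)^{1/4}n^{-1/2}\}.\eqno({\rm A}.6)$$

{\it The alternatives.} Let $u$ be a unit vector with coordinates $\pm b_j/F$. Put $\Sigma_0={\rm diag}(b_1,\ldots,b_l)$ and $\Sigma_1=\Sigma_0+\delta uu'$. Under both $P_0$ and $P_u$, let $(Z,Y)\sim N(0,I_2)$. Given $(Z,Y)$, let
$$U\sim N(0,\Sigma_0)\ \mbox{ under }P_0,\qquad U\sim N\big((Z+Y)\Sigma_1u,\ \Sigma_1\big)\ \mbox{ under }P_u .$$
The number $t=u'\Sigma_1u$ does not depend on the signs, and $\delta\le t\le1/2$. Up to a constant, the log density of $P_u$ is
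$$-\tfrac12(Z^2+Y^2)-\tfrac t2(Z+Y)^2+(Z+Y)u'U-\tfrac12U'\Sigma_1^{-1}U .$$
From this we read off
$$\theta=-\frac t{1+t},\quad\gamma=\frac u{1+t},\quad\Pi=\frac u{1+2t},\quad E\varepsilon^2=\frac1{1+t},\quad S=\frac{1+t}{1+2t}.$$
Also $\Sigma=\Sigma_1+2\Sigma_1uu'\Sigma_1\le(1+2t)\Sigma_1\le2\Sigma_1$. By interlacing, $\lambda_1\le2(b_1+\delta)\le\mu_1$ and $\lambda_{j+1}\le2b_j\le\mu_{j+1}$. Thus $P_u\in{\cal G}_n(\mu)$ with $\theta\le-\delta/2$, while $P_0\in{\cal G}_n(\mu)$ with $\theta=0$.

{\it Contiguity.} Let $\bar P$ be the average of $P_u^n$ over independent uniform signs. We show that $\bar P$ is contiguous to $P_0^n$. Put $x=(Z_i+Y_i)_{i\le n}$. Under $P_u^n$, column $j$ of the data matrix of $U$ can be written as
$$b_j^{1/2}g_j+u_jw_j,\qquad w_j=\delta^{1/2}\zeta+(b_j+\delta)x,$$
where $\zeta,g_1,\ldots,g_l$ are independent $N(0,I_n)$ vectors, independent of $x$.

Restrict $\bar P$ to the event $\{\|\zeta\|^2\le2n,\ \|x\|^2\le4n\}$, which removes mass $o(1)$. Let ${\cal L}$ be the density of the restricted measure with respect to $P_0^n$. Let $\tilde\zeta$ be an independent copy of $\zeta$, define $\tilde w_j$ from $\tilde\zeta$ and $x$, and let ${\bf 1}$ indicate that the restrictions hold for $\zeta,\tilde\zeta$ and $x$. The formula for normal location mixtures gives
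$$E_0{\cal L}^2=E\Big\{{\bf 1}\prod_j\cosh(b_jw_j'\tilde w_j/F^2)\Big\}\le E\Big\{{\bf 1}\exp\Big(\frac{\max_j(w_j'\tilde w_j)^2}{2F^2}\Big)\Big\}.$$
With $b=b_1+\delta$, the exponent is at most
$$2F^{-2}\{\delta^2(\zeta'\tilde\zeta)^2+\delta b^2(\zeta'x)^2+\delta b^2(\tilde\zeta'x)^2+16n^2b^4\}.$$
We have $nb^2\le1+F\le CF$, so the last term contributes a bounded amount. Moreover, $n\delta^2/F^2$ and $n\delta b^2/F^2$ are at most $Cc_3$. Given its second vector, each of the three inner products is centered normal, with variance at most $4n$ under the restriction. By H\"older's inequality, $E_0{\cal L}^2\le C$ when $c_3$ is small. Hence $\bar P(A)\le\{CP_0^n(A)\}^{1/2}+o(1)$ for every event $A$.

{\it Root-$n$ consistency.} By contiguity, an estimator that is $o_p(\delta)$ under $P_0^n$ is also $o_p(\delta)$ under $\bar P$, where $\theta\le-\delta/2$. Therefore
$$\mbox{no estimator has error $o_p(\delta)$ uniformly over ${\cal G}_n(\mu)$.}\eqno({\rm A}.7)$$
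On a subsequence with $\tau_n^*\to\infty$, (A.6) gives $\sqrt n\delta\to\infty$. This proves (ii).

{\it Efficiency.} Suppose $\bar\theta$ is efficient over ${\cal G}_n(\mu)$, and put $B_n=n^{-1/2}\sum_iZ_iY_i$. Under $P_0^n$, any subsequential limit $(A,B)$ of $(\sqrt n\bar\theta,B_n)$ has standard normal marginals. Modify $P_0$ by setting $Y=hn^{-1/2}Z+\varepsilon$. This distribution is in ${\cal G}_n(\mu)$ for large $n$, and its log likelihood ratio is $hB_n-h^2/2+o_p(1)$. Le Cam's third lemma and efficiency give $E(Ae^{hB-h^2/2})=h$ for every $h$. Differentiating at zero gives $E(AB)=1$, so $A=B$.

Thus $\sqrt n\bar\theta-B_n\to0$ in probability under $P_0^n$, and hence under $\bar P$. The law of $B_n$ is the same under both measures, so $\sqrt n\bar\theta\to N(0,1)$ under $\bar P$. By (A.6), the common value of $\theta$ under the $P_u$ satisfies $\sqrt n\theta\le-c$. Therefore $\limsup\bar P(\bar\theta\le\theta)<1/2$. But efficiency forces this probability to tend to $1/2$. This contradiction completes the proof of (i). \hfill$\Box$

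\

{\it Proof of Corollary 3.3} \ If $\sum_j\mu_j^2<\infty$, then $\tau_n(\mu)\to0$ by dominated convergence. Otherwise $\tau_n(\mu)=\infty$ for every $n$. Then $\delta$ in (A.6) is bounded away from zero, and (A.7) applies. \hfill$\Box$

\

{\it Proof of Theorem 3.4} \ Put
$$L=\lfloor k/K\rfloor,\quad\delta=K^3t_n/6,\quad b=\delta K(n/k)^{1/2},\quad a^2=\delta/(8K^2M).$$
Then
$$\delta/b\ge4K^2,\quad n\delta^2/(Lb^2)\le2/K,\quad b\le\mu_k,\quad6\delta\le\mu_{KM},\quad a^2\le n^{-1/2}.$$
Draw independent vectors $u_{ji}$, $1\le j\le K$, $1\le i\le M$, uniformly from $\{\pm L^{-1/2}\}^L$. They are parameters, common to all observations. Given signs $\sigma_1,\ldots,\sigma_M$, let $U$ consist of $K$ blocks of length $L$, and define one observation by
$$U^{[j]}=b^{1/2}G_j+\delta^{1/2}\sum_{i=1}^M(f_{ji}-f_{j-1,i})u_{ji},\qquad j=1,\ldots,K,$$
$$Z=g_1+a\sum_{i=1}^Mf_{0i},\qquad Y=g_2+a\sum_{i=1}^M\sigma_if_{Ki}.$$
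Here the $f_{ji}$, $g_1$, $g_2$ and the entries of the $G_j$ are independent standard normal variables. We call $(f_{0i},\ldots,f_{Ki})$ the $i$th chain, and we compare $\sigma_i\equiv1$ with $\sigma_i\equiv-1$.

{\it The parameters.} Let $\Theta$ be the block diagonal matrix whose $j$th block is the Gram matrix of $u_{j1},\ldots,u_{jM}$. Its mean squared Frobenius distance from $I$ is at most $KM^2/L\to0$. So $\|\Theta-I\|=o(1)$ outside an event of prior probability $o(1)$, which we exclude when checking the parameters.

Let $D_0$ be the $K\times(K+1)$ difference matrix and $D=D_0\otimes I_M$. The eigenvalues of $D_0D_0'$ are $4\sin^2\{j\pi/(2K+2)\}$, $1\le j\le K$, and lie in $[K^{-2},4]$. Thus $\Sigma-bI$ has rank $KM$, and its nonzero eigenvalues lie in $[\delta/(2K^2),5\delta]$. This gives $\lambda_j\le\mu_j$ for all $j$.

The vector $\Pi$ lies in the range of $\Sigma-bI$, and $\Pi'\Sigma\Pi\le a^2M$. Hence $\|\Pi\|\le1/2$. The same bound holds for $\gamma+\theta\Pi$, the coefficient in the regression of $Y$ on $U$. Also $|\theta|\le a^2M\le1$, so $\|\gamma\|\le1$. The numbers $EY^2$, $EZ^2$, $S$ and $E\varepsilon^2$ lie in $[1,2]$. So the distribution belongs to ${\cal G}_n(\mu)$.

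Next, $Cov(f|U)=\{I+(\delta/b)D'\Theta D\}^{-1}$. As a quadratic form, this is within a factor $1+o(1)$ of its value at $\Theta=I$. Let $(x_0,\ldots,x_K)'$ be the first column of $\{I+(\delta/b)D_0'D_0\}^{-1}$. Summing its defining equations gives
$$\sum_jx_j=1,\qquad(\delta/b)(x_j-x_{j+1})=\sum_{i>j}x_i .$$
By backward induction all $x_j$ have the same sign. So they are positive and decreasing, with $x_0-x_K\le1/(4K)$. Hence $x_K\ge1/(4K)$ and $x_0\le2/K$. By symmetry the last diagonal entry of the inverse is also $x_0$. It follows that $Cov(Z,Y|U)=\pm a^2M\{x_K+o(1/K)\}$. Thus $\theta=Cov(Z,Y|U)/S$ has opposite signs under the two hypotheses, and $|\theta|\ge a^2M/(10K)=t_n/480$.

{\it The distance.} It remains to show that the total variation distance between the two mixtures tends to zero. Change the signs one at a time. The other chains act as independent additive noise. So the distance is at most $M$ times the distance for a single chain with the same $a,b$ and $\delta$.

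For a single chain, let $f_0,\ldots,f_K\in R^n$ collect the factors of the $n$ observations. Restrict to $\max_j\|f_j\|^2\le2n$, with indicator ${\bf 1}$, at a cost of at most $(K+1)e^{-cn}$. Relative to the law with $a=\delta=0$, the two densities are $E_f({\bf 1}\varphi_\pm\prod_j\ell_j)$. Here $\varphi_\pm$ is the likelihood ratio of the responses and of $Z$, whose means are $\pm af_K$ and $af_0$. The factor $\ell_j$ is the likelihood ratio of block $j$, averaged over its vector $u_j$. It is an even function of $\psi_j=f_j-f_{j-1}$.

Reversing the signs of $f_j,\ldots,f_K$ exchanges $\varphi_+$ and $\varphi_-$ and leaves every $\ell_i$ with $i\ne j$ unchanged. So $E_f\{{\bf 1}(\varphi_+-\varphi_-)\prod_{i\in A}\ell_i\}=0$ for every proper subset $A$ of $\{1,\ldots,K\}$. The difference of the densities therefore equals
$$E_f\Big\{{\bf 1}(\varphi_+-\varphi_-)\prod_j(\ell_j-1)\Big\}.$$
With tildes denoting an independent copy, its squared $L_2$ norm is at most
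$$4E\Big\{{\bf 1}\tilde{\bf 1}\exp(a^2f_0'\tilde f_0+a^2f_K'\tilde f_K)\prod_j(\chi_j-1)\Big\},\eqno({\rm A}.8)$$
where
$$1\le\chi_j=\cosh^L\{\delta\psi_j'\tilde\psi_j/(bL)\}\le\exp\{(\psi_j'\tilde\psi_j)^2/(nK)\}.$$

The restriction implies $\|\tilde\psi_j\|^2\le8n$. Given such a $\tilde\psi_j$, the variable $\psi_j'\tilde\psi_j$ is centered normal with variance at most $16n$. Hence $(\chi_j-1)1\{\|\tilde\psi_j\|^2\le8n\}$ has $L_3$ norm at most $C/K$. These variables are independent for even $j$, and also for odd $j$. The exponential in (A.8) has third moment $(1-9a^4)^{-n}\le C$. By H\"older's inequality with three factors, (A.8) is at most $C(C/K)^K$. The total distance is thus at most
$$M\{C(C/K)^{K/2}+(K+1)e^{-cn}\}\longrightarrow0 .$$
So no estimator can recover the sign of $\theta$ with probability tending to one. \hfill$\Box$

\

{\it Proof of Theorem 4.1} \ Condition on the first block, on the event of Lemma 3.1. Bold letters denote data matrices for the other observations, with the Frobenius norm. Let $H$ be the projection on the columns of ${\bf W}$. It depends only on the $U_i$ and has rank at most $2m$. Then
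$$({\bf v}+{\bf s})'(I-H)({\bf v}+{\bf s})\,(\check\theta-\theta)=({\bf v}+{\bf s})'(I-H)(\boldsymbol\varepsilon+{\bf r}).$$
By Lemma 3.1, $\|{\bf r}\|^2+\|{\bf s}\|^2=o_p(\sqrt n)$. Since $E(v|U)=0$ and $\sum_iH_{ii}^2\le2m$,
$$E\|H{\bf v}\|^2=E\sum_iH_{ii}\|v_i\|^2\le C\sqrt{mn}=o(n).$$
So $(I-H)({\bf v}+{\bf s})={\bf v}+{\bf e}$, where ${\bf e}$ depends only on the predictors and $\|{\bf e}\|^2=o_p(n)$. The matrix on the left is therefore $n\{S+o_p(1)\}$. The conditions on $\varepsilon$ give ${\bf e}'\boldsymbol\varepsilon=o_p(\sqrt n)$.

Next, $\|{\bf s}'(I-H){\bf r}\|\le\|{\bf s}\|\|{\bf r}\|=o_p(\sqrt n)$. Finally, given the $U_i$, the vector ${\bf v}'(I-H){\bf r}$ is centered, with mean squared norm at most $\|{\bf r}\|^2\max_iE(\|v_i\|^2|U_i)$. The maximum is $O_p(\sqrt n)$ because $E\|v\|^4\le C$. So this term is $o_p(\sqrt n)$ too. The right side is thus ${\bf v}'\boldsymbol\varepsilon+o_p(\sqrt n)$, and (3.6) follows since $m=o(n)$. \hfill$\Box$

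\

\leftline{\large\bf References}

\begin{description}

\item Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615-639.

\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35}, 2313-2351.

\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\it J. Amer. Statist. Assoc.}, {\bf 113}, 1350-1361.

\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

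\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econom. J.}, {\bf 21}, C1-C68.

\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. {\it J. Amer. Statist. Assoc.}, {\bf 117}, 909-924.

\item Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. {\it SIAM Rev.}, {\bf 53}, 217-288.

\item Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. {\it Trans. Amer. Math. Soc.}, {\bf 374}, 8691-8713.

\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Ann. Statist.}, {\bf 49}, 3206-3227.

\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

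\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces.} Springer.

\item Lin, L., Zhu, L. and Gai, Y. (2010). Adaptive post-Dantzig estimation and prediction for non-sparse ``large $p$ and small $n$'' models. arXiv preprint, August 2010.

\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\item Mendelson, S. (2015). Learning without concentration. {\it J. ACM}, {\bf 62}, Article 21.

\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Ann. Statist.}, {\bf 46}, 2416-2451.

\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections}, {\bf 2}, 335-421.

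\item Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. {\it J. Mach. Learn. Res.}, {\bf 24}(123), 1-76.

\item Vershynin, R. (2018). {\it High-Dimensional Probability.} Cambridge University Press.

\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683-3710.

\item Williams, C. K. I. and Seeger, M. (2001). Using the Nystr\"om method to speed up kernel machines. {\it Adv. Neural Inf. Process. Syst.}, {\bf 13}, 682-688.

\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}, 217-242.

\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. {\it Electron. J. Statist.}, {\bf 12}, 3312-3364.

\end{description}

\end{document}
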